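# Small-world bounds for Bernstein functions of graph Laplacians, with a sharp threshold for the fractional graph Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional graph Laplacian $L_G^\alpha$, $\alpha\in(0,1)$, was proposed as a way of giving small-world behavior to an arbitrary network. We determine when it does so, in two standard random models. Let $G$ be a connected, undirected, unweighted graph with $n$ nodes, and add each edge $\{x,y\}$ independently with probability $1-\exp(-|[L_G^\alpha]_{xy}|)$. For $\alpha<1/2$ and bounded degrees, the resulting diameter is with high probability $O((\log n)^\Delta)$, where $\Delta=1/\log_2(2/(1+2\alpha))$. For arbitrary degrees the bound grows by at most a power of $\log\log n$. The exponent $\Delta$ is optimal, and for $\alpha\ge1/2$ the expected diameter can be polynomial in $n$. If the entries serve as transmission rates instead, the worst expected broadcast time over all such graphs has order $(\log n)^\Delta$ for $\alpha<1/2$ and $n^{2\alpha-1}$ for $\alpha>1/2$. At $\alpha=1/2$ it is $4^{\sqrt{\log_2n}}$ up to powers of $\log n$. The upper bounds extend to Bernstein functions whose Lévy measure obeys a power-law lower bound.

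## 1. Introduction

This paper concerns the long-range connections that a Bernstein function $f$ creates when it is applied to the Laplacian $L_G$ of a connected, undirected, unweighted graph $G$ with $n$ nodes. For $x\ne y$, the number
$$J_{xy}=-[f(L_G)]_{xy}\ge0$$
measures the strength of the connection between $x$ and $y$. The main example is $f(z)=z^\alpha$, $\alpha\in(0,1)$. Riascos and Mateos [17] introduced it as a model of nonlocal transport and asserted that it induces the small-world property on any network. They supported this with exact formulas for rings and with numerical experiments.

The decay theory for general graphs bounds $J_{xy}$ from above in terms of the distance $d$ between $x$ and $y$. Benzi, Bertaccini, Durastante and Simunec [3] obtained the rate $d^{-\alpha}$. Schweitzer [18] improved it to $d^{-2\alpha}$ by inserting estimates for the matrix exponential into the Lévy–Khintchine representation. Upper bounds cannot show that the new connections are effective, and there is no general power-law lower bound: if the degrees are bounded and spheres grow exponentially, most entries at distance $d$ are exponentially small.

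We use the same representation in the opposite direction. For $f(z)=z^\alpha$ and $\Delta=1/\log_2(2/(1+2\alpha))$, we obtain the following.

* *Diameter.* Add each edge $\{x,y\}$ to $G$ independently with probability $1-e^{-J_{xy}}$. The expected diameter becomes polylogarithmic for every $G$ if and only if $\alpha<1/2$. In that range its worst-case order is $(\log n)^\Delta$ for bounded degrees, and at most a power of $\log\log n$ larger in general.
* *Broadcast time.* Let information pass from $x$ to $y$ at rate $J_{xy}$. With no restriction on the degrees, the chain is the slowest graph in expectation. This holds up to a constant factor for $\alpha\ne1/2$ and up to a power of $\log n$ for $\alpha=1/2$.

The closest earlier results concern lattices. For long-range percolation on $\mathbb Z^D$ with edge probabilities of order $|x-y|^{-s}$, $D<s<2D$, polylogarithmic diameter bounds go back to [1, 8]. Biskup [4, 5] identified the exponent $1/\log_2(2D/s)$, and Biskup and Lin [6] found the exact order of typical distances. Chatterjee and Dey [7] established the growth regimes of the spreading process on $\mathbb Z^D$, and Hallatschek and Fisher [10] derived finer predictions. Kempe, Kleinberg and Demers [12] studied a related gossip protocol on point sets of uniform density. For arbitrary connected graphs, Krivelevich, Reichman and Samotij [14] treated the addition of *uniformly* random edges.

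From the lattice theory we take the binary hierarchy of jumps. There, one joins two prescribed nodes by a long edge between their neighborhoods and then recurses at both ends. This requires pointwise lower bounds on $J$, which a general graph does not provide. We instead let the hierarchy be a random route and estimate the overlap of two independent routes, in the tradition of the second moment method for paths [2, 9]. In the diameter problem, a route may revisit a region many times, and the shared edges can then be matched in too many ways. We control this by identifying the crowded jumps of a route and replacing them by walks in $G$.

Section 2 fixes the models and collects tools. Section 3 proves the upper bounds for Bernstein functions. Section 4 specializes them to the fractional Laplacian and proves their sharpness, and Section 5 lists what remains open.

## 2. Basics

### 2.1. Graph Laplacians and Bernstein functions

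Throughout, $G$ is a connected simple graph with $n\ge2$ nodes, geodesic distance $d_G$ and maximum degree $d_{\max}$. Its Laplacian $L_G$ is the degree matrix minus the adjacency matrix. The matrices $e^{-tL_G}$ are symmetric and doubly stochastic. They are the transition matrices of the walk that crosses each edge at rate one. We write $\|P\|_{\max}$ for the largest entry of a nonnegative matrix $P$.

A Bernstein function has the form
$$f(z)=f_0+f_1z+\int_0^\infty(1-e^{-tz})\,d\mu(t),$$
where $f_0,f_1\ge0$ and $\mu$ is its Lévy measure. Hence
$$J_{xy}\ge\int_0^\infty[e^{-tL_G}]_{xy}\,d\mu(t),\qquad x\ne y. \tag{2.1}$$

The next estimate is a standard application of Nash's method [16]. We include the proof to show that the degrees play no role.

**Lemma 2.1.** *For all $x,y$ and $t>0$, we have $|[e^{-tL_G}]_{xy}-1/n|\le6/\sqrt t$.*

*Proof.* Let $u=e^{-tL_G}e_x-\mathbf 1/n$, $m=\|u\|_\infty$ and $\varphi(t)=\|u\|_2^2=[e^{-2tL_G}]_{xx}-1/n$. The entries of $u$ sum to zero and $\|u\|_1\le2$, so $\varphi\le2m$. After a change of sign if necessary, $u$ takes the value $m$. At most $2/m$ nodes have $u>m/2$. Thus $u$ drops by at least $m/2$ along a path with at most $2/m$ edges, and $u^TL_Gu\ge m^3/8$.

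It follows that $\varphi'=-2u^TL_Gu\le-\varphi^3/32$, and so $\varphi(t)\le4/\sqrt t$. This proves the case $x=y$. The general case follows because $e^{-tL_G}-\mathbf 1\mathbf 1^T/n$ is positive semidefinite. ∎

### 2.2. Two random models

The *augmented graph* $H$ contains $G$ and, independently for each pair, the edge $\{x,y\}$ with probability $1-e^{-J_{xy}}$.

In the *spreading process*, each ordered pair $(x,y)$, $x\neq y$, carries an independent Poisson clock of rate $J_{xy}$. If it rings while $x$ is informed, then $y$ becomes informed and stays so. The *broadcast time* $T_x$ is the time until all nodes are informed when initially only $x$ is.

The *backward set* of $y$ in a time interval consists of $y$ and all nodes from which a time-ordered chain of rings in that interval leads to $y$. Since $J$ is symmetric, we may reverse time. The backward set in an interval of length $t$ therefore has the law of the set informed from $y$ at time $t$.

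### 2.3. Janson's inequality

**Theorem 2.2** (Janson [11]). *Consider finitely many independent elementary events. Let $\mathcal E_1,\dots,\mathcal E_m$ be sets of them, and let $\chi_i$ be the indicator that all events in $\mathcal E_i$ occur. For weights $w_i\ge0$, put*
$$\Sigma=\sum_iw_i\chi_i,\qquad\Psi=\sum_{i,j:\ \mathcal E_i\cap\mathcal E_j\ne\emptyset}w_iw_j\,\mathbb E[\chi_i\chi_j].$$
*Then $\mathbb P(\Sigma=0)\le\exp(-(\mathbb E\Sigma)^2/(2\Psi))$.*

The usual statement has unit weights. Integer weights follow by repeating sets, and general weights follow by scaling and continuity.

## 3. Small-world bounds for Bernstein functions of graph Laplacians

In this section we assume that, for some $\alpha\in(0,1)$, $c_f>0$, $D\ge1$ and $\kappa\ge1$,
$$\mu([t,2t])\ge c_ft^{-\alpha}\quad\text{and}\quad\max_{x,y}\big|[e^{-tL_G}]_{xy}-1/n\big|\le\kappa t^{-D/2}\qquad\text{for all }t\ge1. \tag{3.1}$$
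By Lemma 2.1, the second condition holds for every $G$ with $D=1$ and $\kappa=6$. We put $\sigma=2\alpha/D$ and, when $\sigma<1$,
$$\gamma=\frac2{1+\sigma},\qquad\Delta=\frac1{\log_2\gamma}>1,\qquad p=\frac1{1-\sigma}.$$
The positive constants $c,C,c_0,C_0,\dots$ depend only on $\alpha,c_f,D,\kappa$. Unnumbered ones may change from line to line.

### 3.1. A reverse decay bound

Individual entries of $J$ may be tiny. However, on every scale $R$, each row spreads a weight of order $R^{-\sigma}$ over at least $R$ nodes.

**Lemma 3.1.** *For every real $R\in[1,n/2]$ there is a doubly stochastic matrix $P^{(R)}$ such that*
$$\|P^{(R)}\|_{\max}\le1/R,\qquad J_{xy}\ge c_0R^{-\sigma}P^{(R)}_{xy}\quad(x\ne y), \tag{3.2}$$
$$\sum_yP^{(R)}_{xy}\,d_G(x,y)^2\le(C_0d_{\max}R^2)^2\quad\text{for all }x. \tag{3.3}$$
*Moreover,*
$$J_{xy}\ge c_0n^{-1-\sigma}\quad(x\ne y). \tag{3.4}$$
*We may take $c_0\le1\le C_0$.*

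*Proof.* Let $t=(4\kappa R)^{2/D}$, and let $P^{(R)}$ be the $\mu$-average of $e^{-\tau L_G}$ over $\tau\in[t,2t]$. Its entries differ from $1/n$ by at most $1/(4R)$. Together with (2.1) and (3.1), this gives (3.2). For $R=n/2$ all entries are at least $1/(2n)$, which gives (3.4).

The number of steps of the walk up to time $2t$ is dominated by a Poisson variable of mean $2td_{\max}$. As $t\le(4\kappa R)^2$, we obtain (3.3). ∎

For bounded $n$, the theorems of this section follow from (3.4) and the connectedness of $G$ by enlarging $C$. We therefore assume that $n$ exceeds a sufficiently large constant.

### 3.2. Hierarchical routes and their overlap

Fix $k\ge1$. We call $s\in\{1,\dots,2^k-1\}$ a *slot*. Its *level* is $\ell(s)=j$ if $2^{j-1}$ is the largest power of two dividing $s$. The levels thus run $1,2,1,3,1,2,1,\dots$, and $2^{k-j}$ slots have level $j$.

For distinct $s,s'\in\{0,\dots,2^k\}$, let $g(s,s')$ be the largest level strictly between them, or $0$ if they are adjacent. Then $g(s,s')\le i$ exactly when no multiple of $2^i$ lies strictly between $s$ and $s'$. In particular,
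$$g(s,s')\le i\quad\Longrightarrow\quad|s-s'|\le2^i. \tag{3.5}$$

Let $R_0<\dots<R_k$ be scales, and let $P_j$ be doubly stochastic matrices with $\|P_j\|_{\max}\le1/R_j$. For $s<s'$, put
$$K_{s,s'}=P_0P_{\ell(s+1)}P_0\cdots P_{\ell(s'-1)}P_0,$$
so that $K_{s,s+1}=P_0$. Multiplication by a doubly stochastic matrix does not increase the largest entry, and so
$$\|K_{s,s'}\|_{\max}\le1/R_{g(s,s')}. \tag{3.6}$$

Both of our second moment estimates reduce to the following sums. Let $a_1,\dots,a_k$ and $b_0,\dots,b_k$ be positive. For a nonempty set of slots $I=\{s_1<\dots<s_q\}$, put
$$w(I)=\prod_{\nu=1}^qa_{\ell(s_\nu)}\prod_{\nu=2}^qb_{g(s_{\nu-1},s_\nu)}.$$
With sums over nonempty $I\subseteq\{1,\dots,2^j-1\}$, define
$$\mathcal A_j=b_j+\sum_Ib_{g(0,\min I)}\,w(I)\,b_{g(\max I,2^j)},\qquad\mathcal B_j=1+\sum_Ib_{g(0,\min I)}\,w(I),\qquad\mathcal C_j=\sum_Iw(I).$$
Summing over all nonempty sets of slots, we also define
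$$\mathcal V(\varepsilon)=\sum_I\min\{\varepsilon,b_{g(0,\min I)}\}\,w(I).$$

**Lemma 3.2.** *Suppose that $r_j:=b_j/b_{j-1}\le1/4$ and $a_jb_{j-1}^2\le\eta_jb_j$ for $1\le j\le k$, where $\sum_j\eta_j\le1/25$.*

*(i) We have $\mathcal A_k\le5b_k$ and $\mathcal V(\varepsilon)\le2/25$ for all $\varepsilon>0$.*

*(ii) Suppose also that $\sigma<1$, that $r_j\le\exp(-c_1\gamma^j)$, and that $b_j\ge\Gamma^{-1}\exp(-C_1\gamma^j)$ for all $j$ and some $\Gamma\ge1$. Then $\mathcal V(\varepsilon)\le C\Gamma\varepsilon^c$ for $0<\varepsilon\le1$.*

*Proof.* The slot $2^{j-1}$ has level $j$. The slots on either side of it, up to $0$ and $2^j$, carry the same symmetric pattern of levels. Distinguishing whether this middle slot belongs to $I$ gives
$$\begin{aligned}\mathcal A_j&=a_j\mathcal A_{j-1}^2+b_j\mathcal B_{j-1}^2,\\ \mathcal B_j&=\mathcal B_{j-1}(1+a_j\mathcal A_{j-1}+b_j\mathcal C_{j-1}),\\ \mathcal C_j&=2\mathcal C_{j-1}+b_j\mathcal C_{j-1}^2+a_j\mathcal B_{j-1}^2,\end{aligned}$$
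with $\mathcal A_0=b_0$, $\mathcal B_0=1$ and $\mathcal C_0=0$.

Put $z_j=b_j\mathcal C_j$. We show by induction that $\mathcal A_j\le5b_j$, $\mathcal B_j\le27/25$ and $\sum_{i\le j}z_i\le1/25$. If these hold at all earlier indices, then
$$\mathcal A_j\le(25\eta_j+4)b_j\le5b_j,\qquad z_j\le\tfrac9{16}z_{j-1}+\tfrac14\eta_j,\qquad\frac{\mathcal B_j}{\mathcal B_{j-1}}\le1+r_j(5\eta_j+z_{j-1}).$$
Summing the second inequality over the indices gives $\sum_{i\le j}z_i\le\sum_{i\le j}\eta_i$. Multiplying the third gives $\mathcal B_j\le e^{3/50}\le27/25$. This closes the induction. Since $\mathcal V(\varepsilon)\le\mathcal B_k-1$, part (i) follows.

We have also shown that $\mathcal C_i\le1/b_i$ and $\mathcal B_j-\mathcal B_{j-1}\le r_j$. Splitting according to whether $\max I<2^i$, we find
$$\mathcal V(\varepsilon)\le\varepsilon/b_i+\sum_{j>i}r_j,\qquad0\le i\le k.$$
Choose the largest $i\le k$ with $C_1\gamma^i\le\frac12\log(1/\varepsilon)$. If there is none, $\varepsilon$ is bounded below and (i) suffices. Otherwise the first term is at most $\Gamma\sqrt\varepsilon$. The sum is empty or at most $C\exp(-c_1\gamma^{i+1})\le C\varepsilon^c$. ∎

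For $\sigma<1$ we use doubly exponential scales.

**Lemma 3.3.** *Let $\sigma<1$, $Q\ge32$, $\lambda\ge1$ and $R\ge\lambda^pQ^{1+2p}e^\gamma$. There are $k\ge1$ with $2^k\le(\log R)^\Delta$ and $\rho\in[1,2+\log Q]$ such that the scales*
$$R_j=\lambda^pQ^{j+2p}\exp(\rho\gamma^j),\qquad0\le j\le k,$$
*end at $R_k=R$. They satisfy*
$$R_j^{1+\sigma}/R_{j-1}^2=\lambda^{-1}Q^{-(1-\sigma)j}. \tag{3.7}$$

*Proof.* Take the largest $k$ with $\lambda^pQ^{k+2p}\exp(\gamma^k)\le R$, and solve $R_k=R$ for $\rho$. Maximality gives $\rho\gamma^k<\gamma^{k+1}+\log Q$. Also $2^k=(\gamma^k)^\Delta\le(\log R)^\Delta$. The identity follows from $(1+\sigma)\gamma=2$ and $(1-\sigma)p=1$. ∎

### 3.3. The broadcast time

**Lemma 3.4.** *Let $1=R_0,R_1,\dots,R_k\le n/2$ satisfy $R_j\ge4R_{j-1}$, and let $\eta_j>0$ satisfy $\sum_j\eta_j\le1/25$. Put $b_j=1/R_j$, $a_j=\eta_jR_{j-1}^2/R_j$ and*
$$\Theta=\frac1{c_0}\sum_{j=1}^k2^{k-j}\frac{R_j^{1+\sigma}}{\eta_jR_{j-1}^2}.$$
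*If at least $M\ge1$ nodes are informed at time $0$, then for every $N>0$,*
$$\mathbb P(\text{at most }N\text{ nodes are informed at time }\Theta)\le4\mathcal V(1/M)+20N/R_k. \tag{3.8}$$

*Proof.* Let $P_0$ be the identity and $P_j=P^{(R_j)}$ for $j\ge1$. Divide $[0,\Theta]$ into consecutive intervals, one for each slot. A slot of level $j$ receives the length $R_j^\sigma/(c_0a_j)$.

By (3.2), we can thin the rings in these intervals to obtain independent Poisson counts $\xi_s(u,v)$, $u\ne v$, with means $P_{\ell(s)}(u,v)/a_{\ell(s)}$. For $u=v$ we add independent counts with the same formula for the mean. Let $\pi$ be the uniform distribution on the initially informed set, and consider the row vector
$$\zeta=\pi\,(a_{\ell(1)}\xi_1)(a_{\ell(2)}\xi_2)\cdots(a_{\ell(2^k-1)}\xi_{2^k-1}).$$
Every node in its support is informed at time $\Theta$, and $\mathbb E\|\zeta\|_1=1$.

For a slot of level $j$,
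$$a_j^2\,\mathbb E[\xi_s(u,v)\xi_s(u',v')]=P_j(u,v)P_j(u',v')+a_jP_j(u,v)\,\mathbb 1\{(u,v)=(u',v')\}.$$
Expand $\mathbb E\|\zeta\|_1^2$ according to the set $I$ of slots at which the second term is chosen. The empty set contributes $1$. The set $I=\{s_1<\dots<s_q\}$ contributes
$$\sum_{u_1,v_1,\dots,u_q,v_q}(\pi K_{0,s_1})(u_1)^2\prod_{\nu=1}^qa_{\ell(s_\nu)}P_{\ell(s_\nu)}(u_\nu,v_\nu)\prod_{\nu=2}^qK_{s_{\nu-1},s_\nu}(v_{\nu-1},u_\nu)^2.$$
In each square, bound one factor by (3.6), using also that the entries of $\pi K_{0,s_1}$ are at most $1/M$. The remaining transition probabilities sum to one. Hence $\operatorname{Var}\|\zeta\|_1\le\mathcal V(1/M)$.

The same expansion of $\mathbb E\|\zeta\|_2^2$ has one more squared kernel at the end. It gives $\mathbb E\|\zeta\|_2^2\le\mathcal A_k\le5/R_k$.

If the support of $\zeta$ has at most $N$ nodes, then $\|\zeta\|_1\le1/2$ or $\|\zeta\|_2^2\ge1/(4N)$. The inequalities of Chebyshev and Markov now yield (3.8). ∎

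Since $8/25+1/6<1/2$, we have in particular, from any single source,
$$\mathbb P(\text{more than }R_k/120\text{ nodes are informed at time }\Theta)\ge1/2. \tag{3.9}$$

**Theorem 3.5.** *Assume (3.1). For every source $x$,*
$$\mathbb E\,T_x\le C\cdot\begin{cases}(\log n)^\Delta,&\sigma<1,\\(\log n)^2\,4^{\sqrt{\log_2n}},&\sigma=1,\\n^{\sigma-1},&\sigma>1.\end{cases}$$

*Proof. The case $\sigma\ge1$.* For $R\ge1$, let $\theta(R)=R^{\sigma-1}$ if $\sigma>1$ and $\theta(R)=4^{\sqrt{\log_2R}}\log(2R)$ if $\sigma=1$. For every $R$ between a constant $R_*$ and $n/2$, we can arrange $R_k=R$ and $\Theta\le C\theta(R)$ as follows.

* If $\sigma>1$, let $\vartheta_0=\max\{4,8^{1/(\sigma-1)}\}$ and write $R=\vartheta^k$ with $\vartheta\in[\vartheta_0,\vartheta_0^2]$. Take $R_j=\vartheta^j$ and $\eta_j=2^{j-k}/50$. The $j$th term of $\Theta$ is at most $C2^{j-k}R^{\sigma-1}$.
* If $\sigma=1$, let $k$ be maximal with $4^k2^{k(k+1)/4}\le R$. Then $R=\vartheta^k2^{k(k+1)/4}$ with $\vartheta\in[4,32]$. Take $R_j/R_{j-1}=\vartheta2^{j/2}$ and $\eta_j=1/(25k)$. This gives $\Theta\le Ck^22^k$, and $k\le2\sqrt{\log_2R}$.

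Suppose that $m\geq1$ nodes are uninformed, and let $y$ be one of them. We claim that $y$ is informed within time $C\theta(m)$ with probability at least a constant $c_2$.

If $m\le n/240$, apply (3.9) to the backward set of $y$ with $R=\max\{120m,R_*\}$. With probability at least $1/2$, this set has more than $m$ nodes and so contains an informed one.

If $m>n/240$, use three consecutive intervals of lengths $C\theta(n/2)$, $n^{\sigma-1}$ and $C\theta(n/2)$. With probability at least $1/4$, the informed set after the first interval and the backward set of $y$ in the third both have more than $n/240$ nodes. If they are disjoint, (3.4) shows that a ring in the middle interval joins them with probability at least $1-\exp(-c_0/240^2)$. This proves the claim.

Consequently, with probability at least $c_2/2$, a fraction at least $c_2/2$ of the uninformed nodes becomes informed within time $C\theta(m)$. By repeated attempts, the expected time to reduce $m$ by the factor $1-c_2/2$ is at most $C\theta(m)$. Summing over these $O(\log n)$ stages proves the bounds for $\sigma\ge1$. For $\sigma>1$ the sum is geometric.

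*The case $\sigma<1$.* Use Lemma 3.3 with $\lambda=1$ and $Q=32$, replace $R_0$ by $1$, and let $\eta_j=2^{-j}/25$. By (3.7) and the boundedness of $R_1$,
$$\Theta\le C2^k\le C(\log R)^\Delta.$$
Lemma 3.2(ii) applies with $\Gamma=1$. Thus, for $M$ at least a large constant $M_*$, (3.8) shows that $M$ informed nodes grow to more than $R/M$ in this time, except with probability $M^{-c}$.

Let $\epsilon=(1-\sigma)/4$ and $M_i=n^{\epsilon2^{-i}}$ for $0\le i\le i_0$, where $i_0$ is maximal with $M_{i_0}\ge M_*$. As $M_{i_0}<M_*^2$, repeating (3.9) with a constant $R$ informs $M_{i_0}$ nodes in time $C\log n$, except with probability $n^{-3}$.

For $i\ge1$ we pass from $M_i$ to $M_{i-1}$ with $R=M_i^3$. Finally we pass from $M_0$ to $N=n^{1-\epsilon}/2$ with $R=n/2$. An attempt starting from $M_i$ takes time $C2^{-i\Delta}(\log n)^\Delta$ and fails with probability at most $n^{-c2^{-i}}$. So $C2^i$ attempts reduce the failure probability to $n^{-3}$. Because $\Delta>1$, the total time is at most $t=C(\log n)^\Delta$. At that time, at least $N$ nodes are informed with probability at least $1-n^{-2}$.

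Use three intervals as above, now of lengths $t$, $1$ and $t$. A given node is uninformed at time $2t+1$ with probability at most
$$2n^{-2}+\exp(-c_0N^2n^{-1-\sigma})\le\frac1{2n}.$$
Hence $\mathbb P(T_x>2t+1)\le1/2$, and repeated attempts give $\mathbb E\,T_x\le2(2t+1)$. ∎

### 3.4. The diameter

In the spreading process, every slot receives fresh randomness. In the augmented graph, all slots of one level must draw on the same random edges.

**Theorem 3.6.** *Assume (3.1) with $\sigma<1$, and let $\Lambda=\log(2+\min\{d_{\max},\log n\})$. With probability at least $1-1/n$,*
$$\operatorname{diam}(H)\le C\,\Lambda^{1/(1-\sigma)}(\log n)^\Delta.$$

We write $H=G\cup H_1\cup H_2\cup H_3$, where the $H_i$ are independent and have edge probabilities $1-e^{-J_{xy}/3}$. In a *layer* with scale $R$ and share $\delta$, each ordered pair $(u,v)$ is independently *open* with probability
$$1-\exp(-hP^{(R)}_{uv}),\qquad h=\delta c_0R^{-\sigma}.$$
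Open pairs with $u\ne v$ are edges. By (3.2), independent layers whose shares sum to at most $1/6$ can be realized inside one $H_i$.

We first use $H_1$ to provide large starting sets.

**Lemma 3.7.** *For every constant $C_2$ there is a constant $C$ such that, with probability at least $1-n^{-2}$, every ball of radius $C(\log n)^\Delta$ in $G\cup H_1$ has at least $(\log n)^{C_2}$ nodes.*

*Proof.* The inequality $\log_2(1+\sigma)>\sigma$ gives $\Delta(1-\sigma)>1$. We can therefore choose $\epsilon>0$ such that $\beta=1-\sigma(1+\epsilon)$ satisfies $\beta>\epsilon$ and $\beta\Delta>1$.

Suppose that all balls of radius $r$ in the current graph have at least $m$ nodes, where $(\log n)^\Delta\le m\le(\log n)^{C_2}$. Add a layer of constant share and scale $R=2m^{1+\epsilon}$, realized by independent Poisson counts. Fix $x$. The number of Poisson points $(u,v)$ with $u$ in the $r$-ball around $x$ has mean at least $hm\ge cm^\beta$. Their heads $v$ are independent, and each takes any given value with probability at most $1/R$.

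Inspect the heads one at a time, measuring distances without the new layer. Let $U$ be the set of nodes within distance $2r$ of the heads selected so far, and select the next head if it is outside $U$. While $|U|<m^{1+\epsilon}$, this has probability at least $1/2$. The $r$-balls around the selected heads are disjoint, so $\lceil m^\epsilon\rceil$ selections force $|U|\ge m^{1+\epsilon}$. By the Poisson lower tail bound, $U$ fails to reach this size with probability at most $\exp(-cm^\beta)\le n^{-4}$.

In the new graph, $U$ lies within distance $3r+1$ of $x$. A union bound over $x$ thus replaces $(r,m)$ by $(3r+1,m^{1+\epsilon})$. As $G$ is connected, we can start with $m=(\log n)^\Delta$ and $r=\lceil m\rceil$. A bounded number of rounds, with equal shares summing to $1/6$, completes the proof. ∎

We now construct routes from a fixed set $S$ with $|S|\ge M:=(\log n)^{C_2}$. Put
$$\lambda=7+\min\{2\log_2(C_0d_{\max}),\ \Delta\log_2\log n\}\le C\Lambda.$$
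Take the scales of Lemma 3.3 with this $\lambda$, with $R=n/2$, and with a large constant $Q$ chosen below. For $j\ge1$, let
$$P_j=P^{(R_j)},\qquad\lambda_j=\lambda+4\log_2R_j.$$

To define $P_0$, choose a maximal set of nodes with pairwise $G$-distances greater than $2\lceil R_0\rceil$, and assign each node to a nearest chosen node. The resulting blocks have at least $R_0$ nodes and $G$-diameter at most $4\lceil R_0\rceil$. Let $P_0$ move to a uniform node of the current block.

A *route* is a trajectory
$$\omega=(Y_0,X_1,Y_1,\dots,X_{2^k-1},Y_{2^k-1},X_{2^k})$$
of the following Markov chain. The node $Y_0$ is uniform on $S$, the step from $Y_{s-1}$ to $X_s$ follows $P_0$, and the step from $X_s$ to $Y_s$ follows $P_{\ell(s)}$. Thus $K_{s,s'}$ is the transition matrix from $Y_s$ to $X_{s'}$.

Let $\mathcal K_i$ be the set of matrices $K_{s,s'}$ with $g(s,s')=i$. The pattern of levels between consecutive multiples of $2^i$ is always the same, so $|\mathcal K_i|\le4^i$. Put $b_i=8^i/R_i$. We call a slot $s$ of level $j$ *clear* for $\omega$ if
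$$\sum_{r=1}^{2^k}K(Y_s,X_r)\le10\lambda_jb_i\qquad\text{for all }0\le i\le k\text{ and }K\in\mathcal K_i, \tag{3.10}$$
and *crowded* otherwise. Condition (3.10) limits the chance that a second route, leaving $Y_s$, meets $\omega$ again anywhere. The next proof follows the pattern of Khas'minskii's lemma [13], but must treat the past of the route as well as its future.

**Lemma 3.8.** *A slot of level $j$ is crowded with probability at most $2^{3-\lambda_j}$.*

*Proof.* Fix the slot $s$ and $K\in\mathcal K_i$, and put $Z_r=K(Y_s,X_r)\le1/R_i$. Let $s=r_0,r_1,\dots,r_q$ be a strictly increasing or strictly decreasing sequence in $\{1,\dots,2^k\}$. We claim that
$$\mathbb E\prod_{\nu=1}^qZ_{r_\nu}\le\prod_{\nu=1}^q\frac1{R_{\max\{i,\,g(r_{\nu-1},r_\nu)\}}}. \tag{3.11}$$

Write $(u_0,\dots,u_q)$ for the values of $(Y_s,X_{r_1},\dots,X_{r_q})$. Their joint law is a probability vector in $u_0$ or in $u_q$, multiplied by factors $W_\nu(u_{\nu-1},u_\nu)$. Each $W_\nu$ is doubly stochastic, with entries at most $1/R_{g(r_{\nu-1},r_\nu)}$.

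For each $\nu$, consider the two factors $W_\nu(u_{\nu-1},u_\nu)$ and $K(u_0,u_\nu)$. Replace the one with the smaller upper bound by that bound. The other factor links $u_\nu$ to a variable of smaller index. The remaining factors therefore form a tree on $\{0,\dots,q\}$. As they are doubly stochastic, we can sum out leaves one at a time until only the probability vector remains. The total is one, which proves (3.11).

By (3.5), the sum over $r'$ on either side of a fixed $r$ satisfies
$$\sum_{r'}\frac1{R_{\max\{i,g(r,r')\}}}\le\sum_{i'\ge i}\frac{2^{i'}}{R_{i'}}\le\frac{2^{i+1}}{R_i}=:\vartheta. \tag{3.12}$$
Expanding the product and using (3.11), we get
$$\mathbb E\prod_{r>s}\Big(1+\frac{Z_r}{2\vartheta}\Big)\le\sum_{q\ge0}2^{-q}=2.$$
Since $1+z\ge2^z$ on $[0,1]$, the sum $\sum_{r>s}Z_r$ exceeds $2\vartheta\tau$ with probability at most $2^{1-\tau}$. The same holds for $r<s$, and $Z_s\le\vartheta$. Hence
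$$\mathbb P\Big(\sum_rZ_r>5\vartheta\tau\Big)\le2^{2-\tau},\qquad\tau\ge1.$$
Take $\tau=\lambda_j+3i\le4^i\lambda_j$, so that $5\vartheta\tau\le10\lambda_jb_i$. A union bound over $i$ and $K$ gives $\sum_i4^i2^{2-\lambda_j-3i}\le2^{3-\lambda_j}$. ∎

At a crowded slot we walk in $G$ instead of using a new edge. Call a route *short* if
$$\sum_{s\text{ crowded}}d_G(X_s,Y_s)\le2^k.$$

A route is short with probability at least $1/2$. To see this, suppose first that the second term attains the minimum in the definition of $\lambda$. Then $\lambda\ge7+k$, and Lemma 3.8 shows that no slot is crowded, except with probability $1/16$. Otherwise, (3.3) and the Cauchy–Schwarz inequality bound the expected contribution of a slot of level $j$ by
$$C_0d_{\max}R_j^2\,2^{(3-\lambda_j)/2}=\tfrac14,$$
and Markov's inequality applies.

**Lemma 3.9.** *The constants $Q$ and $C_2$ can be chosen so that the following holds for every fixed $S$ with $|S|\ge(\log n)^{C_2}$. With probability at least $1-n^{-3}$, at least $N=n(\log n)^{-3\Delta-2}$ nodes lie within distance $C\lambda^p(\log n)^\Delta$ of $S$ in $G\cup H_2$.*

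*Proof.* Inside $H_2$, take independent layers $j=1,\dots,k$ with scales $R_j$ and shares $2^{-j}/6$. Their parameters are $h_j=c_02^{-j}R_j^{-\sigma}/6$. In addition, *mark* each node independently with probability $1/N$.

For a slot $s$ of a route, let $e_s$ be the elementary event that $(X_s,Y_s)$ is open in layer $\ell(s)$. Let $e_{2^k}$ be the event that $X_{2^k}$ is marked. The set $\mathcal E(\omega)$ consists of $e_{2^k}$ and of the events $e_s$ for the clear slots. We write $\operatorname{pr}(\mathcal E)$ for the probability that all events in a set $\mathcal E$ occur. Summing over short routes of positive probability, put
$$\Sigma=\sum_{\omega\text{ short}}\mathbb P(\omega)\,\frac{\mathbb 1\{\text{all events in }\mathcal E(\omega)\text{ occur}\}}{\operatorname{pr}(\mathcal E(\omega))}.$$
Then $\mathbb E\Sigma\ge1/2$. If $\Sigma>0$, some marked node is within distance
$$r_*=2^k(4\lceil R_0\rceil+2)\le C\lambda^p(\log n)^\Delta$$
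of $S$.

We bound the quantity $\Psi$ of Theorem 2.2. Let $\omega$ and $\omega'$ be independent routes, and let $e'_s$ be the events attached to $\omega'$. For each element of $\mathcal E(\omega)\cap\mathcal E(\omega')$, choose one index at which $\omega'$ produces it. This gives
$$\Psi\le\mathbb E\,\frac{\mathbb 1\{\mathcal E(\omega)\cap\mathcal E(\omega')\ne\emptyset\}}{\operatorname{pr}(\mathcal E(\omega)\cap\mathcal E(\omega'))}\le\sum_{\emptyset\ne I\subseteq\{1,\dots,2^k\}}\mathbb E\prod_{s\in I}\frac{\mathbb 1\{e'_s\in\mathcal E(\omega)\}}{\operatorname{pr}(e'_s)}. \tag{3.13}$$

Let $\pi_s$ be the law of $X_s$. Fix $\omega$ and $I=\{s_1<\dots<s_q\}$, first with $s_q<2^k$. A pair $(u,v)$ is open in layer $j$ with probability at least $h_jP_j(u,v)/2$. Hence the expectation over $\omega'$ is at most
$$\prod_{\nu=1}^q\frac2{h_{\ell(s_\nu)}}\ \sum_{r_1,\dots,r_q}\pi_{s_1}(X_{r_1})\prod_{\nu=2}^qK_{s_{\nu-1},s_\nu}(Y_{r_{\nu-1}},X_{r_\nu}).$$
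Here $r_\nu$ ranges over the clear slots of $\omega$ of level $\ell(s_\nu)$, with no condition on the order of the $r_\nu$.

Sum successively over $r_q,\dots,r_2$, each time using (3.10) for the clear slot $r_{\nu-1}$. With $a_j=20\lambda_j/h_j$, the result is at most
$$w(I)\sum_{r=1}^{2^k}\pi_{s_1}(X_r).$$
If $s_q=2^k$, the last factor $2/h$ is replaced by $N$. The same summation then replaces $w(I)$ by $N\,w(I\setminus\{2^k\})\,b_{g(s_{q-1},2^k)}$, or by $N$ if $q=1$.

It remains to average over $\omega$. By (3.6),
$$\mathbb E\,\pi_s(X_r)=\langle\pi_s,\pi_r\rangle\le\min\{1/M,\ 1/R_{g(0,s)},\ 1/R_{g(0,r)}\}.$$
By (3.12), the sum over $r$ is at most $2b_{g(0,s)}$. As $R_i\ge16^i$, it is also at most $\sum_i2^i(MR_i)^{-1/2}\le2M^{-1/2}$. Inserting these bounds into (3.13) yields
$$\Psi\le2\mathcal V(M^{-1/2})+2N\mathcal A_k. \tag{3.14}$$

We check the hypotheses of Lemma 3.2. We have $b_j/b_{j-1}\le8/Q\le1/4$. Moreover, $\lambda_j\le C\lambda2^j\log Q$ with $C$ independent of $Q$. By (3.7),
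$$\frac{a_jb_{j-1}^2}{b_j}\le\frac{2\cdot16^j\lambda_j}{c_0\lambda}\,Q^{-(1-\sigma)j}\le C\,32^jQ^{-(1-\sigma)j}\log Q.$$
Fix $Q$ so large that these numbers sum to at most $1/25$. Part (ii) of the lemma applies with $\Gamma=\lambda^p$. Since $\lambda=O(\log\log n)$, we can fix $C_2$ so that $\mathcal V(M^{-1/2})\le(\log n)^{-2}$. Also $\mathcal A_k\le5b_k\le10(\log n)^{3\Delta}/n$.

Thus (3.14) gives $\Psi\le22(\log n)^{-2}$, and Theorem 2.2 gives $\mathbb P(\Sigma=0)\le\exp(-c(\log n)^2)$. If fewer than $N$ nodes lie within distance $r_*$ of $S$, none of them is marked with conditional probability at least $(1-1/N)^N\ge1/4$. That situation therefore has probability at most $4\,\mathbb P(\Sigma=0)\le n^{-3}$. ∎

*Proof of Theorem 3.6.* Condition on $H_1$ and apply Lemma 3.9 to each of the $n$ balls from Lemma 3.7. With probability at least $1-2n^{-2}$, every ball of radius $C\Lambda^p(\log n)^\Delta$ in $G\cup H_1\cup H_2$ has at least $N$ nodes. By (3.4), two such balls intersect or are joined by an edge of $H_3$, except with probability $\exp(-c_0N^2n^{-1-\sigma}/3)$. As $\sigma<1$, this is at most $n^{-4}$. A union bound over pairs completes the proof. ∎

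## 4. Application to the fractional graph Laplacian

### 4.1. Bounds that hold on every network

The Lévy measure of $z^\alpha$ has density $\alpha t^{-1-\alpha}/\Gamma(1-\alpha)$, so
$$\mu([t,2t])=\frac{1-2^{-\alpha}}{\Gamma(1-\alpha)}\,t^{-\alpha}.$$
By Lemma 2.1, every connected graph satisfies (3.1) with $D=1$. From now on $\sigma=2\alpha$, and all constants depend only on $\alpha$. For $\alpha<1/2$ we have $\Delta=1/\log_2(2/(1+2\alpha))$. Theorems 3.5 and 3.6 give the following.

**Corollary 4.1.** *Let $J_{xy}=|[L_G^\alpha]_{xy}|$, where $G$ is any connected simple graph with $n\ge2$ nodes.*

*(i) If $\alpha<1/2$, then with probability at least $1-1/n$,*
$$\operatorname{diam}(H)\le C\big(\log(2+\min\{d_{\max},\log n\})\big)^{1/(1-2\alpha)}(\log n)^\Delta.$$
*The same bound holds for $\mathbb E\operatorname{diam}(H)$.*

*(ii) For every source $x$,*
$$\mathbb E\,T_x\le C\cdot\begin{cases}(\log n)^\Delta,&\alpha<1/2,\\(\log n)^2\,4^{\sqrt{\log_2n}},&\alpha=1/2,\\n^{2\alpha-1},&\alpha>1/2.\end{cases}$$

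The statement about the expectation in (i) uses $\operatorname{diam}(H)\le n$.

**Remark 4.2.** The augmentation keeps sparse graphs sparse. If $\bar d$ is the average degree of $G$, the expected number of added edges is at most $\frac12\operatorname{tr}(L_G^\alpha)\le\frac n2\bar d^{\,\alpha}$, by concavity of $z^\alpha$. ⋄

**Remark 4.3.** If $G$ satisfies the heat kernel bound in (3.1) with some $D\ge2$, then Theorem 3.6 applies for every $\alpha\in(0,1)$. Its exponent is $1/\log_2(2D/(D+2\alpha))$, which is Biskup's lattice exponent for $s=D+2\alpha$. Thus the upper bound with this exponent follows from heat kernel decay alone. ⋄

### 4.2. Sharpness of the bounds

We now let $G$ be the chain with nodes $1,\dots,n$. The lower bounds rest on known lattice methods and on two published results.

**Theorem 4.4** (Theorem 1.1 in [6], for dimension one). *Let $\beta>0$ and $1<s<2$. Add to the nearest-neighbor graph on $\mathbb Z$ each edge $\{x,y\}$ independently with probability $1-\exp(-\beta|x-y|^{-s})$. With probability tending to one as $m\to\infty$, the distance from $0$ to $m$ lies between two positive multiples of $(\log m)^{1/\log_2(2/s)}$.*

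**Theorem 4.5** (Lyons, Pemantle and Peres [15]). *Give each edge $e$ of a finite network an independent exponential passage time of rate $J_e$. The expected first-passage time between two nodes is at least their effective resistance for the conductances $J_e$.*

By lack of memory, the first-passage balls around a node have the same law as the informed sets of the spreading process started there.

**Theorem 4.6.** *Let $G$ be the chain with $n$ nodes, $n$ large, and let $J_{xy}=|[L_G^\alpha]_{xy}|$. Then the following lower bounds hold.*

| | $\mathbb E\operatorname{diam}(H)\ge$ | $\mathbb E\,T_1\ge$ |
|---|---|---|
| $\alpha<1/2$ | $c(\log n)^\Delta$ | $c(\log n)^\Delta$ |
| $\alpha=1/2$ | $c\,n^{1-1/\pi}$ | $c\,4^{\sqrt{\log_2n}}/\log n$ |
| $\alpha>1/2$ | $c\,n$ | $c\,n^{2\alpha-1}$ |

*Proof.* On $\mathbb Z$, the fractional weight at displacement $r\ne0$ is [17, eq. (15)]
$$J^{\mathbb Z}(r)=\frac{\Gamma(2\alpha+1)\sin(\pi\alpha)}\pi\cdot\frac{\Gamma(|r|-\alpha)}{\Gamma(|r|+1+\alpha)}\le C|r|^{-1-\sigma}.$$
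Apply the method of images to $e^{-tL_G}$ and integrate against $\mu$. For $x\ne y$, this gives
$$J_{xy}=\sum_{m\in\mathbb Z}\big(J^{\mathbb Z}(x-y+2mn)+J^{\mathbb Z}(x+y-1+2mn)\big)\le C|x-y|^{-1-\sigma}. \tag{4.1}$$

*The diameter.* For $\alpha<1/2$, (4.1) lets us realize $H$ as a subgraph of the graph in Theorem 4.4 with $s=1+2\alpha$. This gives the first entry.

For $\alpha\ge1/2$ we count cut edges, as in [1, 8]. If no other edge of $H$ passes over $\{i,i+1\}$, every path from $1$ to $n$ uses this edge. That event has probability at least
$$\exp\Big(-\sum_{x\le i<y}J_{xy}\Big).$$
For $\alpha>1/2$ the sum is bounded. For $\alpha=1/2$ we have $J^{\mathbb Z}(r)=1/(\pi(r^2-1/4))$. If $n/4\le i\le3n/4$, the terms of (4.1) other than $J^{\mathbb Z}(x-y)$ contribute $O(n^{-2})$ for each pair. The sum is then at most $\pi^{-1}\log n+O(1)$. Summing over $i$ gives both remaining entries.

*The broadcast time for $\alpha>1/2$.* The network with conductances $J_{xy}$ has Laplacian $L_G^\alpha$. The unit vector $v(x)=\sqrt{2/n}\cos(\pi(x-\frac12)/n)$ is an eigenvector of $L_G$ with eigenvalue in $(0,\pi^2/n^2]$. The effective resistance between $1$ and $n$ is therefore
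$$(e_1-e_n)^T(L_G^\alpha)^+(e_1-e_n)\ge(n/\pi)^{2\alpha}(v(1)-v(n))^2\ge cn^{2\alpha-1},$$
and Theorem 4.5 applies.

*The broadcast time for $\alpha\le1/2$.* We use a self-bounding inequality of the kind found in [7, 10]. Let $q_t(x,y)=q_t(y,x)$ be the probability that $y$ is informed at time $t$ from the source $x$, and put
$$F(t)=\max\Big\{1,\ \max_{x\ne y}|x-y|\,q_t(x,y)^{1/(1+\sigma)}\Big\}.$$
Then $F$ is continuous and $F(0)=1$. Also $q_t(x,y)\le F(t)/|x-y|$ for $x\ne y$, and $\sum_yq_t(x,y)\le CF(t)$.

Let $r=y-x>0$ and $z=(x+y)/2$. A chain of rings from $x$ to $y$ contains a ring $(u,v)$ with $u<z\le v$. Taking the expected number of such rings gives
$$q_t(x,y)\le\sum_{u<z\le v}J_{uv}\int_0^tq_\tau(x,u)\,q_{t-\tau}(v,y)\,d\tau.$$
Write $(F*F)(t)=\int_0^tF(\tau)F(t-\tau)\,d\tau$. The pairs with $v-u\ge r/4$ contribute at most $Cr^{-1-\sigma}(F*F)(t)$. The other pairs satisfy $u-x>r/4$ and $y-v>r/4$. They contribute at most $Cr^{-2}\sum_{m\le r}m^{-\sigma}(F*F)(t)$. Hence
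$$F^{1+\sigma}\le1+B\,(F*F),\qquad B=\begin{cases}C,&\sigma<1,\\C\log n,&\sigma=1.\end{cases} \tag{4.2}$$

We compare $F$ with
$$\psi(t)=\begin{cases}C_3(1+t)^{-p}\exp(t^{1/\Delta}),&\sigma<1,\\2^{\,1+(\log_2(t+e))^2/4},&\sigma=1,\end{cases}$$
where $C_3$ is chosen so that $\psi\ge2$. In both cases $\psi*\psi\le C_4\psi^{1+\sigma}$, for the following reasons.

* For $\sigma<1$, concavity gives $\tau^{1/\Delta}+(t-\tau)^{1/\Delta}\le(1+\sigma)t^{1/\Delta}$. On $[t/4,3t/4]$, the polynomial factors integrate to at most $C(1+t)^{1-2p}=C(1+t)^{-p(1+\sigma)}$. Outside this interval, strict concavity lowers the exponent by $ct^{1/\Delta}$, which absorbs any power of $t$.
* For $\sigma=1$, the function $\log\psi$ is concave. Thus $(\psi*\psi)(t)\le t\,\psi(t/2)^2\le C\psi(t)^2$.

The function $\tilde\psi(t)=\psi(2C_4Bt)$ therefore satisfies $1+B(\tilde\psi*\tilde\psi)<\tilde\psi^{1+\sigma}$. By (4.2), there can be no first time at which $F=\tilde\psi$, and so $F<\tilde\psi$. It follows that $q_t(1,n)\le1/2$ whenever $\tilde\psi(t)\le(n-1)/2$. This holds at $t=c(\log n)^\Delta$ if $\sigma<1$, and at $t=c\,4^{\sqrt{\log_2n}}/\log n$ if $\sigma=1$. In both cases $\mathbb E\,T_1\ge t/2$. ∎

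## 5. Conclusions

Sampling edges from the fractional graph Laplacian gives every connected simple graph a polylogarithmic expected diameter exactly when $\alpha<1/2$. The optimal exponent is the one known from one-dimensional long-range percolation. For the broadcast time we have found the worst case over all such graphs, up to constants for $\alpha\ne1/2$ and up to powers of $\log n$ for $\alpha=1/2$. The upper bounds require only a lower bound on the Lévy measure and a heat kernel estimate that every connected graph satisfies.

We have not determined whether the factor $\Lambda^{1/(1-\sigma)}$ in Theorem 3.6 is needed for unbounded degrees. At $\alpha=1/2$, the worst-case diameter and the exact logarithmic factor in the broadcast time are also not settled here.
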